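# Zero forcing number, acyclic orientations and a randomized $n^\varepsilon$-approximation for strong structural controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a minimum zero forcing set of a graph is NP-hard, and so is finding a minimum-size input set for the strong structural controllability of a networked system. We show that, for every fixed $\varepsilon>0$, both problems can be approximated within a factor $O(n^\varepsilon)$ in randomized polynomial time. More precisely, if the optimum is $k$, the algorithm returns with high probability a solution of size $O(k^{1+\varepsilon}\log^C n)$. The constant $C$ and the exponent of the running time depend on $\varepsilon$. The graph may be directed or undirected, with or without loops; every vertex may be selected, at unit cost. To our knowledge, the best previous ratio was about $\sqrt n$, and it applied only to simple undirected graphs. The proof turns constrained matchings into acyclic orientations and approximates the number of paths that must be reversed to make a directed graph acyclic.

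## 1 Introduction

Zero forcing entered linear algebra as a tool for bounding the minimum rank of the matrices described by a graph [2]. It comes in several versions, according to whether the graph is directed and whether it allows loops. One rule, stated on matrices, covers all of them [16].

A **pattern** is a matrix $\mathbf A$ with entries in $\{0,\star,?\}$. These symbols stand for a zero, a nonzero and an arbitrary real number. Suppose that each row is black or white. The **color change rule** says that column $j$ **forces** row $i$, which becomes black, if $i$ is the only white row with $\mathbf A_{ij}\ne0$ and moreover $\mathbf A_{ij}=\star$. A **zero forcing set** is a set of initially black rows from which all rows can be made black. Its minimum size is the **zero forcing number** $Z(\mathbf A)$.

For a directed graph allowing loops, put $\mathbf A_{ij}=\star$ when there is an edge from $j$ to $i$, and $\mathbf A_{ij}=0$ otherwise. For a simple directed graph, put question marks on the diagonal. Undirected graphs give symmetric patterns. In each case $Z(\mathbf A)$ is the usual zero forcing number of the graph.

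The same rule governs the control of networks whose interaction strengths are unknown. A pair of patterns $(\mathbf A,\mathbf B)$ is **strongly (structurally) controllable** if $\dot x=Ax+Bu$ is controllable for all matrices $A,B$ with these patterns. An **input set** $S$ defines the pattern $\mathbf B(S)$, which has, for each $i\in S$, a column whose only nonzero entry is a star in row $i$. Chapman and Mesbahi [12] characterized strong controllability through constrained matchings, that is, matchings determined by their matched vertices. Monshizadeh, Zhang and Camlibel [18] characterized it through zero forcing in simple graphs.

Trefois and Delvenne [24] proved that the forces in a directed graph allowing loops correspond to a constrained matching, and that the zero forcing number of such a graph is NP-hard to compute. For simple undirected graphs, NP-hardness is due to Aazami [1] and Yang [25]. Question 2 of [24] asks for an efficient way to find a smallest input set, and is answered there for self-damped systems on trees.

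For general networks, one must therefore ask how close to the minimum an efficient algorithm can get. The analogous problem for weak structural controllability is solvable exactly [22], and for a known matrix $A$ a logarithmic ratio is achievable [20]. For strong controllability of directed networks, we know of no earlier ratio $O(n^{1-c})$ with $c>0$. For simple undirected graphs, the algorithm of Cameron, Janssen, Mathew and Zhang [10] leads to a ratio of $\sqrt n$ up to logarithmic factors.

In this paper, we bring the exponent arbitrarily close to zero for all square patterns. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds, with high probability, a zero forcing set of size
$$O\big(Z(\mathbf A)^{1+\varepsilon}\log^{C}n\big),\qquad C=C(\varepsilon).$$
The same guarantee holds for input sets. It even holds relative to the minimum number of columns of an arbitrary pattern $\mathbf B$, whose inputs may act on many vertices each.

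The paper is organized as follows. Section 2 starts from the correspondence of [24] and reduces zero forcing to making a directed graph acyclic by reversing few paths. Section 3 introduces partial solutions of that problem, called schedules. Section 4 shows how to isolate a subproblem containing a fraction $p$ of a given vertex set and not much more than a fraction $p$ of the cost. Section 5 covers the graph with such subproblems, solves them recursively and glues the solutions. Section 6 derives the results on zero forcing and controllability. Section 7 discusses related results and the origin of the techniques, and Section 8 concludes.

## 2 Zero forcing sets and acyclic orientations

In Sections 2 to 5, a directed graph $H=(V,E)$ has no loops but may have parallel and opposite arcs. An **orientation** of $H$ is a directed graph obtained by reversing some of its arcs.

**Definition 2.1.** The **distance** between two orientations is
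$$\operatorname{dist}(H,H')=\tfrac12\sum_{v\in V}\big|\operatorname{indeg}_H(v)-\operatorname{indeg}_{H'}(v)\big|.$$
We write $\operatorname{opt}(H)$ for the smallest distance from $H$ to an acyclic orientation.

This distance satisfies the triangle inequality. Reversing a directed path costs $1$, whatever its length, and reversing a directed cycle costs nothing.

**Theorem 2.2.** *From an $n\times n$ pattern $\mathbf A$ one can construct in polynomial time a directed graph $H$, with $2n$ vertices and at most $2n^2$ arcs, such that:*

- $\operatorname{opt}(H)\le 2Z(\mathbf A)$;
- *any acyclic orientation $O$ of $H$ yields in polynomial time a zero forcing set of size at most $\operatorname{dist}(H,O)+Z(\mathbf A)$.*

*Proof.* Form a bipartite multigraph on the rows and columns, with one edge for each star and two parallel edges for each question mark. Put $b(i)=1$ for a row and $b(j)=\deg(j)-1$ for a column. Since the pattern is square, the sum of $b$ is the number of edges. Hence every orientation $O$ satisfies
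$$\operatorname{def}(O):=\tfrac12\sum_v|b(v)-\operatorname{indeg}_O(v)|=\sum_v\big(b(v)-\operatorname{indeg}_O(v)\big)_+ .$$
A matching of size $n-d$ defines an orientation with $\operatorname{def}=d$: direct its edges from columns to rows, and all other edges from rows to columns. Let $H$ be the orientation defined by a maximum matching.

Let $S$ be a minimum zero forcing set, with forces $j_1\to i_1,\ j_2\to i_2,\dots$ in chronological order. These forces form a matching of size $n-Z(\mathbf A)$, so $\operatorname{def}(H)\le Z(\mathbf A)$. The orientation defined by this matching is acyclic. Indeed, a topological order consists of $S$, then $j_1,i_1,j_2,i_2,\dots$, then the remaining columns. The triangle inequality gives the first claim.

Now let $O$ be acyclic. Put in $S$ all rows of in-degree $0$. For each column of out-degree $s\ge1$, select one outgoing arc and put in $S$ the heads of the other $s-1$. Then
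$$|S|\le\operatorname{def}(O)\le\operatorname{dist}(H,O)+Z(\mathbf A).$$
Process the rows in a topological order. A row $i\notin S$ is the head of the selected arc of some column $j$. Every other edge at $j$ joins it to an earlier row or to a row of $S$. In particular, no second edge joins $j$ to $i$, so $\mathbf A_{ij}=\star$. Thus $j$ forces $i$. ∎

## 3 Schedules: problem formulation

Throughout, $N$ is a sufficiently large upper bound on the numbers of vertices and arcs, and $\log$ has base $2$.

For $Y\subseteq V$, let $\sigma_H(Y)$ be the number of arcs entering $Y$, and let $\partial Y$ be the set of edges with exactly one end in $Y$. For $x\in[0,1]^E$, let $\operatorname{div}x(Y)$ be the value of $x$ leaving $Y$ minus the value entering $Y$. Put $\|x\|=\frac12\sum_v|\operatorname{div}x(v)|$. Then
$$|\operatorname{div}x(Y)|\le\|x\|. \tag{1}$$

We identify arc sets with their indicator vectors. By flow decomposition, an arc set $F$ is an arc-disjoint union of $\|F\|$ directed paths and some directed cycles, and no such decomposition has fewer paths. If $\Delta(H,H')$ denotes the set of arcs of $H$ reversed in $H'$, then $\operatorname{dist}(H,H')=\|\Delta(H,H')\|$.

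An arc is **backward** for an ordered partition of $V$ if it goes from a later part to an earlier one. A set $W$ is **convex** if some ordered partition $(V^-,W,V^+)$ has no backward arc. If $W$ is convex and we reorient $H[W]$, then every convex set of the reoriented subgraph is convex in the whole graph.

**Definition 3.1.** A **schedule** is a map $t:V\to\mathbb Z\cup\{-\infty,+\infty\}$ that is injective on its **support** $t^{-1}(\mathbb Z)$. It **misses** the vertices outside its support. An arc $(u,v)$ is **backward** for $t$ if $t(u)>t(v)$. If $F$ is the set of backward arcs, we put $\operatorname{cost}_H(t)=\|F\|$.

The backward arcs contain no cycle, so they split into $\operatorname{cost}_H(t)$ directed paths. We call these paths the **lanes** of $t$. A set $X$ is **initial** for $t$ if $t(u)<t(v)$ for all $u\in X$ and $v\notin X$. A topological order of a nearest acyclic orientation is a schedule of cost $\operatorname{opt}(H)$ that misses no vertex.

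**Lemma 3.2.** *Let $D=\operatorname{dist}(H,H')$, let $Y\subseteq V$ and let $t$ be a schedule.*

1. $|\sigma_H(Y)-\sigma_{H'}(Y)|\le D$ *and* $|\Delta(H,H')\cap\partial Y|\le2\sigma_H(Y)+D$.
2. *If $W$ is convex in $H'$, then $\operatorname{dist}(H[W],H'[W])\le D$.*
3. *If $X$ is initial for $t$, then $\sigma_H(X)\le\operatorname{cost}_H(t)$.*
4. $\operatorname{cost}_{H'}(t)\le\operatorname{cost}_H(t)+D$.
5. *If $(V^-,W,V^+)$ has $b$ backward arcs in $H$, then $\operatorname{cost}_{H[W]}(t)\le2\operatorname{cost}_H(t)+b$.*

*Proof.* Items 1 and 3 follow from (1). For item 2, decompose $\Delta(H',H)$ into $D$ paths and some cycles of $H'$. By convexity, each path meets $W$ in at most one subpath, and each cycle lies in $W$ or avoids it.

For item 4, obtain $O$ from $H$ by reversing the backward arcs of $t$. Decompose $\Delta(H',O)$ into cycles and at most $\operatorname{cost}_H(t)+D$ paths. The map $t$ is nonincreasing along them, and they contain all backward arcs of $t$ in $H'$. On a cycle, $t$ is constant. On a path, ties occur only at $\pm\infty$, so the backward arcs form one subpath.

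For item 5, count the maximal subpaths of lanes inside $W$. Each starts at the beginning of a lane or after a lane arc entering $W$. By (1), at most $\operatorname{cost}_H(t)+\sigma_H(V^-)$ lane arcs leave $V^-$. There are $b-\sigma_H(V^-)$ arcs from $V^+$ to $W$. ∎

**Definition 3.3.** A nonempty set $U\subseteq V$ is an **$(\eta,k)$-obstruction** if every schedule of cost at most $k$ misses more than $\eta|U|$ vertices of $U$.

If $\operatorname{opt}(H)\le k$, no such obstruction exists. The next two sections answer the following question.

**Question 1.** Given $H$ and $k$, can we efficiently find either an $(\eta,k)$-obstruction or an acyclic orientation at distance not much larger than $k$?

## 4 Schedules and convex sets

The schedules in this section are unknown to the algorithm and appear only in the analysis. We first show that an approximately correct guess of the coarse order of a schedule suffices to split the graph. The loss does not depend on the number of parts.

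**Lemma 4.1.** *Given $T\subseteq V$, labels $\hat y:T\to\mathbb Z$ and a rational $\theta>0$, one can compute in polynomial time a map $y:V\to\mathbb Z$ and an orientation $H'$ such that $\operatorname{dist}(H,H')\le\theta|T|/2$ and each set $W_i=y^{-1}(i)$ is convex in $H'$. They have the following property.*

*Let $t$ be a schedule of cost at most $\kappa$ in $H$. Let $y^*:V\to\{0,\dots,q+1\}$ be a nondecreasing function of $t$, equal to $0$ exactly where $t=-\infty$ and to $q+1$ exactly where $t=+\infty$. Let $w$ be the number of $v\in T$ with $\hat y_v\ne y^*_v$. Then:*

1. *all but at most $2\kappa/\theta+2w$ vertices of $T$ satisfy $y_v=\hat y_v=y^*_v$;*
2. *for $1\le i\le q$, there are schedules $t_i$ of $H'[W_i]$, with support $\{v:y_v=y^*_v=i\}$, whose costs sum to at most $\kappa+\theta|T|/2$.*

*Proof.* By linear programming, minimize
$$\sum_{(u,v)\in E}(y_u-y_v)_++\theta\sum_{v\in T}|y_v-\hat y_v|$$
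over $y\in\mathbb R^V$. Replacing $y$ by $\lfloor y+\xi\rfloor$, with $\xi$ uniform in $[0,1)$, preserves the objective in expectation. Hence $\lfloor y\rfloor$ is also a minimizer, and we take $y$ integral.

The optimality conditions give $x\in[0,1]^E$ such that

- $x_{uv}=1$ if $y_u>y_v$, and $x_{uv}=0$ if $y_u<y_v$;
- $\operatorname{div}x(v)=0$ outside $T$, and $|\operatorname{div}x(v)|\le\theta$ on $T$;
- $\operatorname{div}x(v)=\theta\operatorname{sign}(\hat y_v-y_v)$ if $v\in T$ and $\hat y_v\ne y_v$.

In particular $\|x\|\le\theta|T|/2$. Minimizing $\|\cdot\|$ subject only to the first condition is a minimum-cost flow problem, so it has an integral solution. Reverse the arcs of that solution to obtain $H'$. Then $y$ is nondecreasing along the arcs of $H'$, and the distance and convexity claims follow.

Let $x^*$ be the indicator of the backward arcs of $t$ in $H$, and let $S=\{v:y_v>y^*_v\}$. An arc $(u,v)$ leaving $S$ has $y_u-y_v>y^*_u-y^*_v$. Thus $y_u>y_v$ or $y^*_u<y^*_v$, and in both cases $x_{uv}\ge x^*_{uv}$. Likewise $x\le x^*$ on the arcs entering $S$. Therefore
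$$\operatorname{div}x(S)\ge\operatorname{div}x^*(S)\ge-\kappa .$$
A correctly labeled vertex of $T\cap S$ has divergence $-\theta$, and a wrongly labeled one has divergence at most $\theta$. So the former outnumber the latter by at most $\kappa/\theta$. The symmetric argument applies to $\{v:y_v<y_v^*\}$. Adding the $w$ wrongly labeled vertices proves item 1.

On $W_i$, let $t_i$ equal $-\infty$, $t$ or $+\infty$ according as $y^*<i$, $y^*=i$ or $y^*>i$. Its backward arcs are the backward arcs $(u,v)$ of $t$ in $H'$ that satisfy
$$y_u=y_v=i,\qquad y^*_u\ge i\ge y^*_v .$$
Along a lane of $t$ in $H'$, the map $y$ is nondecreasing and $y^*$ is nonincreasing. Hence a lane contains such arcs for at most one value of $i$, and these arcs are consecutive. The costs of the $t_i$ thus sum to at most $\operatorname{cost}_{H'}(t)$. Lemma 3.2(4) gives item 2. ∎

Fix $0<\varepsilon\le1/10$, an integer $\Lambda\ge3$ and nonnegative vertex weights $\nu$. The weights will serve to limit overlaps in Section 5. For a schedule $t$, define the additive set function
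$$\varphi_t(U)=|U\cap\operatorname{supp}t|-\Lambda\,|U\setminus\operatorname{supp}t|.$$

**Definition 4.2.** A **state** is a triple $(H,U,\kappa)$ with $U\subseteq V(H)$ and $\kappa>0$. Its **quality** is the maximum of $\varphi_t(U)/\kappa$ over the schedules with $\operatorname{cost}_H(t)+\nu(V(H))\le\kappa$.

The next lemma shrinks $U$ by a factor $R$ while losing only a factor $R^\varepsilon$ in quality. It is essential that its constants do not depend on $N$.

**Lemma 4.3.** *There are constants $r,C$, depending only on $\varepsilon$ and $\Lambda$, and a randomized procedure, polynomial in the input size and $m$, with the following property. Let $m\ge(r\log N)^{4/\varepsilon}$ be an integer, and let $(H,U,\kappa)$ be a state of quality $\tau>0$ with $|U|\ge r$.*

*Then there is $R\in[2,m^2]$ such that, with probability at least $R^{-C}$, the procedure returns $R$, an orientation $H'$, a convex set $W$ of $H'$ and a state $(H'[W],U',\kappa')$ of quality at least $\tau R^{-\varepsilon}$, where*
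$$U'\subseteq U,\qquad |U'|\le|U|/R,\qquad\kappa'\ge\kappa/R,\qquad\operatorname{dist}(H,H')\le R\kappa .$$

*Proof.* Choose an integer $R_0$ with $R_0^\varepsilon\ge108$. Put $q=3R_0$ and $\lambda=192(\Lambda+2)R_0^2$. The integer $r\ge q$ is chosen in Case 3 below. Let $t$ attain the quality, and write $\varphi=\varphi_t$.

*Splittings.* An $(R,K)$-splitting consists of an orientation $H'$, at most $3R$ convex sets $W_i$ of $H'$, and sets $T_i\subseteq U\cap W_i$ of size at most $|U|/R$. We require $\operatorname{dist}(H,H')\le K\kappa$, and we require that some schedules $t_i$ of $H'[W_i]$ satisfy
$$\sum_i\big(\operatorname{cost}(t_i)+\nu(W_i)\big)\le K\kappa,\qquad\sum_i\varphi_{t_i}(T_i)\ge\varphi(U)/K .$$

It suffices to produce a splitting with $K\ge 1$ and $K(K+3)\le R^\varepsilon$, with probability $R^{-O(1)}$. To see this, let $\kappa_i$ be the least positive multiple of $\kappa/R$ that is at least $\operatorname{cost}(t_i)+\nu(W_i)$. Then $\sum_i\kappa_i\le(K+3)\kappa$, so some $i$ has
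$$\varphi_{t_i}(T_i)/\kappa_i\ge\frac{\tau}{K(K+3)} .$$
The procedure guesses $i$ and $\kappa_i$ among at most $3R^3$ possibilities and returns $(H'[W_i],T_i,\kappa_i)$.

*A linear program.* Let $\widehat H$ contain each arc $e\in E$ and a new opposite arc $\bar e$. Put $\psi=\lambda\kappa/|U|$. The variables are:

- a vector $f\in[0,1]^E$ with $\|f\|\le\kappa$;
- numbers $0\le\pi(u,v)\le r/|U|$ for $u,v\in U$, with $\sum_v\pi(u,v)\le1$ for each $u$;
- for each ordered pair $u\ne v$, a flow of value $\psi\pi(u,v)$ from $u$ to $v$ in $\widehat H$, and another of the same value from $v$ to $u$.

The total flow must be at most $1$ on $e$ and at most $f_e$ on $\bar e$. We maximize $\psi\sum_{u,v}\pi(u,v)$. The optimum is at most $\lambda\kappa$.

Compute an optimal solution and optimal multipliers $\ell\ge0$ for the capacity constraints. The optimal solution maximizes the Lagrangian subject to the other constraints, and this maximum equals the optimum. Evaluating the Lagrangian at $\pi=0$, with no flow, gives
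$$\sum_{e\in E}\big(\ell(e)+f_e\,\ell(\bar e)\big)\le\lambda\kappa\quad\text{for every } f\in[0,1]^E\text{ with }\|f\|\le\kappa. \tag{2}$$

Let $d$ be the shortest-path distance in $\widehat H$ for the lengths $\ell$. Put $\delta(u,v)=d(u,v)+d(v,u)$ and $B(u,\rho)=\{v\in U:\delta(u,v)\le\rho\}$. Let $U_0$ be the set of $u$ with $\sum_v\pi(u,v)=1$.

If $u\in U\setminus U_0$ and $\delta(u,v)<1$, then $\pi(u,v)=r/|U|$. Otherwise, increasing $\pi(u,v)$ and routing along shortest paths would increase the Lagrangian. Consequently
$$|B(u,1/8)|<|U|/r\quad\text{for all }u\in U\setminus U_0. \tag{3}$$

There are three cases. The procedure guesses which one holds.

*Case 1: $\varphi(U_0)\ge\varphi(U)/2$ and $|U_0|\le|U|/R_0$.* Then $H'=H$, $W_1=V$ and $T_1=U_0$ form an $(R_0,2)$-splitting.

*Case 2: $\varphi(U_0)\ge\varphi(U)/2$ and $|U_0|>|U|/R_0$.* Choose $y^*$ as in Lemma 4.1, so that each value $1,\dots,q$ is taken by at most $\lceil|U|/q\rceil\le2|U|/q$ vertices of $U$.

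Each of the $q+1$ sets $X=\{v:y^*_v\le i\}$, $0\le i\le q$, is initial. So at most $\kappa$ arcs of $H$ enter $X$. By (1), the value of $f$ leaving $X$ is at most $2\kappa$. The capacity entering $X$ in $\widehat H$ is therefore at most $3\kappa$. Every pair separated by $X$ sends one of its two flows into $X$. Hence
$$\sum_{u,v:\;y^*_u\ne y^*_v}\pi(u,v)\le3(q+1)|U|/\lambda. \tag{4}$$

Draw $\lambda r$ vertices of $U$ independently and uniformly, and guess their values of $y^*$. All guesses are right with the constant probability $(q+2)^{-\lambda r}$, whatever the sample. Condition on this event.

Each $u\in U_0$ scans the sample and accepts a sampled vertex $v$ with probability $\pi(u,v)|U|/r$. Its label $\hat y_u$ is the guessed value of the first accepted vertex, or $0$ if there is none. Each trial is accepted with probability $1/r$, so none is accepted with probability at most $e^{-\lambda}\le1/\lambda$. The first accepted vertex has distribution $\pi(u,\cdot)$. By (4), the expected number $w$ of wrong labels is at most $4q|U|/\lambda$. With probability at least $1/2$,
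$$w\le\frac{8q|U|}{\lambda}=\frac{|U|}{8(\Lambda+2)R_0}\le\min\left\{\frac{|U_0|}{8(\Lambda+2)},\ \frac{|U|}{q}\right\}.$$

Apply Lemma 4.1 with $T=U_0$ and $\theta=16\kappa/|U_0|$. For $1\le i\le q$, put $T_i=\{v\in U_0:y_v=\hat y_v=i\}$. Then $|T_i|\le2|U|/q+w\le|U|/R_0$. The distance is at most $8\kappa$. Since the $W_i$ are disjoint, the costs and weights sum to at most $\operatorname{cost}_H(t)+8\kappa+\nu(V)\le9\kappa$.

As $\varphi(U_0)>0$ and $\Lambda\ge3$, at least $3|U_0|/4$ vertices of $U_0$ lie in the support of $t$. A vertex of $T_i$ missed by $t_i$ is wrongly labeled. Therefore
$$\sum_i\varphi_{t_i}(T_i)\ge\tfrac34|U_0|-\frac{2\kappa}{\theta}-2w-\Lambda w\ge\tfrac12|U_0|\ge\tfrac14\varphi(U).$$
We have an $(R_0,9)$-splitting, and $9\cdot12\le R_0^\varepsilon$.

*Case 3: $\varphi(U\setminus U_0)>\varphi(U)/2$.* Let $J$ be the least integer with $r^J\ge6m$, and put $\rho_j=8^{-j}$. Place $u\in U\setminus U_0$ in the class $U_j$, where $j\in\{1,\dots,J\}$ is the largest index with
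$$|B(u,\rho_j)|<|U|/r^j .$$
Such an index exists by (3). Some class satisfies $\varphi(U_j)\ge2^{-j-1}\varphi(U)$. The procedure guesses $j$ with probability at least $2^{-j}$ and puts $R=r^j/6$. Note that $2\le R\le m^2$, and that $R\ge m$ if $j=J$.

Choose a maximal set of *centers* in $U_j$ with pairwise $\delta$-distances greater than $\rho_j/4$. Their balls of radius $\rho_{j+1}$ are disjoint. So there are at most $r^{j+1}$ centers if $j<J$. There are at most $N$ in any case.

Starting from the partition $(V)$, we repeatedly subdivide every part $Y$ with $|Y\cap U_j|>3|U|/r^j$, as follows. For a center $c$, the two sets
$$\{v:d(c,v)\le\rho_j/2\},\qquad\{v:d(v,c)\le\rho_j/2\}$$
share fewer than $|U|/r^j$ vertices of $U$. One of them therefore contains at most two thirds of $Y\cap U_j$. Let $g_c$ be the corresponding function, $d(c,\cdot)$ or $d(\cdot,c)$.

Draw one radius $\rho$ uniformly in $[\rho_j/4,\rho_j/2]$ and process the centers in uniformly random order. For each center $c$, the remaining vertices of $Y$ with $g_c\le\rho$ form a new part. Place it just after the remainder of $Y$ if $g_c=d(c,\cdot)$, and just before it otherwise.

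By the maximality of the set of centers, the final remainder contains no vertex of $U_j$. Every new part thus has at most two thirds of $Y\cap U_j$, and the process ends after $O(j\log r)$ rounds.

Consider an arc $e=(u,v)$ inside $Y$, and sort the centers by $\min\{g_c(u),g_c(v)\}$. For the $i$th center to separate $u$ from $v$, two independent events are needed. It must be processed before the $i-1$ preceding centers, and $\rho$ must lie in an interval of length at most $\ell(e)+\ell(\bar e)$. For it to make $e$ backward, our placement rule requires $\rho$ to lie in an interval of length at most $\ell(e)$.

Summing over centers and rounds, the ends of $e$ are separated with probability at most $\Gamma(\ell(e)+\ell(\bar e))$, and $e$ becomes backward with probability at most $\Gamma\ell(e)$. Here, for an absolute constant $c_0\ge1$,
$$\Gamma=c_0\,8^jj^2\log^2r\quad(j<J),\qquad\Gamma=c_0\,8^jj^2\log^2r\,\log N\quad(j=J).$$
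Apply (2) with $f$ the indicator of the lanes of $t$. By Markov's inequality, with probability at least $1/2$ there are at most $4\Gamma\lambda\kappa$ backward arcs and at most $4\Gamma\lambda\kappa$ lane arcs between different parts.

Merge consecutive parts into groups $W_i$, closing a group as soon as it has more than $3|U|/r^j$ vertices of $U_j$. There are at most $2R+1$ groups, and each set $T_i=W_i\cap U_j$ has size at most $|U|/R$. Obtain $H'$ by reversing the backward arcs between groups, and let $t_i$ be the restriction of $t$ to $W_i$. Deleting one arc of a lane adds at most one path. Hence this is an $(R,K)$-splitting with $K=4\Gamma\lambda+1\ge2^{j+1}$.

Finally, choose $r$ so large that, for all $j\ge1$,
$$\big(4c_0\lambda\,8^jj^2\log^2r+4\big)^2\le(r^j/6)^{\varepsilon/2}.$$
For $j=J$ we also have $\log^2N\le m^{\varepsilon/2}\le R^{\varepsilon/2}$. Thus $K(K+3)\le R^\varepsilon$ for every $j$. In all three cases the success probability is $R^{-O(1)}$. ∎

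The outcome of a random radius depends only on which of polynomially many rational intervals contains it. All random choices can therefore be simulated with polynomially many random bits and negligible error.

Iterating Lemma 4.3 gives the main result of this section.

**Theorem 4.4.** *Let $r,C,m$ be as in Lemma 4.3. Let $k>0$, let $\nu$ be positive, and let $U\subseteq V$ have size at least $m^3$. Suppose that some schedule of cost at most $k$ misses at most $|U|/(2\Lambda+2)$ vertices of $U$.*

*A randomized procedure, polynomial in the input size and $m$, returns with probability at least $m^{-3C}$ an orientation $H'$, a convex set $W$ of $H'$, a set $U'\subseteq U\cap W$ and a number $\kappa$ such that, with $p=|U'|/|U|$:*

1. $m^{-4}\le p\le m^{-1}$ *and* $\operatorname{dist}(H,H')\le m^4k$;
2. $k/m^3\le\kappa\le m^{4\varepsilon}pk$ *and* $\nu(W)\le m^{4\varepsilon}p\,\nu(V)$;
3. *some schedule of $H'[W]$ of cost at most $\kappa$ misses at most $|U'|/\Lambda$ vertices of $U'$.*

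*Proof.* Scale $\nu$ so that $\nu(V)=k$. The state $(H,U,2k)$ has quality at least $|U|/(4k)$. Apply Lemma 4.3 repeatedly until the product $s$ of the returned factors $R$ reaches $m$. At that point $m\le s<m^3$.

As long as all steps succeed, the current state $(H'[W],U',\kappa)$ has $p\le1/s$, $\kappa\ge2k/s$ and quality at least $|U|/(4ks^\varepsilon)$. Its quality is also at most $|U'|/\kappa$. Hence
$$\nu(W)\le\kappa\le4s^\varepsilon pk\le4k,\qquad p\ge\frac1{2s^{1+\varepsilon}} .$$
While $s<m$, this gives $|U'|\ge m/2\ge r$, so Lemma 4.3 remains applicable.

At the end, $W$ is convex and the total distance is at most $4k\sum R\le4ks$. Since $m^\varepsilon\ge4$, items 1 and 2 follow. Item 3 holds because the quality is positive. By backward induction, the probability of completing the process from a successful state with product $s$ is at least $(s/m^3)^C$. ∎

## 5 Convex sets and acyclic orientations

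Different runs of the preceding procedure give unrelated convex sets. A path reversed inside one of them may be cut by all the others. To keep this loss from being multiplied at each level of the recursion, we also record how often the reversed arcs cross an arbitrary cut.

**Definition 5.1.** An acyclic orientation $O$ is an **$(\alpha,\beta,\gamma)$-solution** of $H$ if $\operatorname{dist}(H,O)\le\gamma$ and
$$|\Delta(H,O)\cap\partial Y|\le\alpha\,\sigma_H(Y)+\beta\quad\text{for all }Y\subseteq V.$$

**Lemma 5.2.** *For $1\le i\le M$, let $H_i$ be an orientation at distance at most $D$ from $H$, let $W_i$ be convex in $H_i$, and let $O_i$ be an $(\alpha,\beta_i,\gamma_i)$-solution of $H_i[W_i]$. Suppose that every vertex lies in at least one and at most $a$ of the sets $W_i$. Then one can compute in polynomial time an $(\alpha',\beta',\gamma')$-solution of $H$, where*
$$\alpha'=a\alpha+2M,\qquad\beta'=\sum_i\beta_i+(\alpha+1)MD,$$
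$$\gamma'=\sum_i\gamma_i+MD+4M(\alpha'D+\beta').$$

*Proof.* Let $\widehat O_i$ be obtained from $H_i$ by replacing $H_i[W_i]$ with $O_i$, and put $\Delta_i=\Delta(H,\widehat O_i)$. Then $\|\Delta_i\|\le D+\gamma_i$. By items 1 and 2 of Lemma 3.2,
$$|\Delta_i\cap\partial Y|\le2\sigma_H(Y)+D+\alpha\big(\sigma_{H[W_i]}(Y\cap W_i)+D\big)+\beta_i .$$
Each arc lies inside at most $a$ of the sets $W_i$. Summing gives
$$\sum_i|\Delta_i\cap\partial Y|\le\alpha'\sigma_H(Y)+\beta'. \tag{5}$$

Let $(V_i^-,W_i,V_i^+)$ be a partition without backward arcs in $H_i$. Give each vertex the $i$th sign $-1$, $0$ or $+1$ according to its part. Truncate its sequence of signs just after the first zero, and order the vertices lexicographically by these sequences. Vertices with the same truncated sequence, of length $i$, are ordered by a topological order of $O_i$. Let $O$ be the acyclic orientation defined by this linear order.

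The *index* of an edge is the first $i$ for which its ends do not have the same nonzero $i$th sign. Let $E_i$ be the set of edges of index $i$. On $E_i$, the orientation $O$ agrees with $\widehat O_i$. Thus $\Delta(H,O)$ is the disjoint union of the sets $\Delta_i\cap E_i$, and (5) gives the required bound on cuts.

It remains to bound the distance. The $2M$ sets $V_j^-$ and $V_j^-\cup W_j$ have $\sigma_H\le D$. Let $b_i$ be the number of arcs of $\Delta_i$ that cross at least one of them. By (5),
$$\sum_ib_i\le2M(\alpha'D+\beta').$$
After deleting these arcs, $\Delta_i$ decomposes into cycles and at most $\|\Delta_i\|+b_i$ paths. All signs are constant on each of these paths and cycles, so each lies in $E_i$ or avoids it. Restoring the deleted arcs that belong to $E_i$ gives $\|\Delta_i\cap E_i\|\le D+\gamma_i+2b_i$. Summing over $i$ completes the proof. ∎

We now fix the parameters of the recursion. Put $h_0=\lceil2/\varepsilon\rceil+1$ and $\eta_h=100^{-h-1}$. At level $h\ge1$, Theorem 4.4 is used with $\Lambda=32/\eta_{h-1}$, so that $\eta_h\le1/(2\Lambda+2)$.

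Let $c$ be a constant larger than $136/\eta_{h_0}$ and than the constants $r$ for these $h_0$ values of $\Lambda$. Let $C$ be the largest of the corresponding exponents. Fix an integer $m\ge(c\log N)^{4/\varepsilon}$, bounded by a polynomial in $N$, and put
$$P=m^5,\qquad a=m^{6\varepsilon},\qquad Q_h=(4a)^h .$$

**Lemma 5.3.** *For $0\le h\le h_0$, there is a randomized polynomial-time algorithm $\mathrm{Solve}_h$ that, given $H$ and $0<k<m^{h/2}/2$, returns either a $(Q_hP,\ Q_hP^3k,\ Q_hP^5k)$-solution of $H$ or a nonempty vertex set. The probability that it returns a set that is not an $(\eta_h,k)$-obstruction is at most $2^{-N}$.*

*Proof.* Suppose first that $k<1/2$, which includes the case $h=0$. If $H$ is acyclic, return $H$. Otherwise return $\{v\}$, where $v$ lies on a directed cycle. A schedule of cost $0$ is constant on that cycle, so it misses $v$.

Now let $k\ge1/2$ and write $\eta=\eta_{h-1}$. We collect triples $(H_i,W_i,O_i)$ for Lemma 5.2.

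*Single vertices.* For each vertex $v$, minimize the number of backward arcs of a partition $(V^-,\{v\},V^+)$. This is a minimum cut problem, after splitting $v$ into a source and a sink. If some schedule of cost at most $k$ has $v$ in its support, the minimum is at most $2k$ by Lemma 3.2(3). So if the minimum exceeds $2k$, we return the obstruction $\{v\}$. Otherwise, reversing the backward arcs gives a triple for $\{v\}$, which we keep in reserve.

*Covering.* Let $U$ be the set of vertices outside the sets $W_i$ chosen so far; initially $U=V$. While $|U|\ge m^3$, perform the following round.

Put $\nu(v)=2^{\,|\{i:\,v\in W_i\}|}$ and run the procedure of Theorem 4.4 independently $\lceil Nm^{3C}\rceil$ times. Discard the outputs that violate its items 1 or 2, which can be checked. Apply the trimming procedure below to the other outputs. If some trimming succeeds, keep one resulting triple and start the next round. If none succeeds, return $U$.

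*Trimming.* Consider an output $(H',W,U',\kappa)$ and put $G=H'[W]$. The subgraph $G$ may be expensive on the vertices missed by its good schedule, and we must find out which vertices to discard.

Maintain a vector $z=(z^-,z^+)\in[0,1]^W\times[0,1]^W$, initially zero, and test the inequalities
$$\sum_{(u,v)\in E(G)}(z^-_v-z^-_u)_+\le2\kappa,\qquad\sum_{(u,v)\in E(G)}(z^+_u-z^+_v)_+\le2\kappa,$$
$$\sum_{v\in U'}(z^-_v+z^+_v)\le2|U'|/\Lambda. \tag{6}$$

Suppose that all three hold. By averaging, there are thresholds $\xi^-,\xi^+\in[\eta/8,\eta/4]$ such that at most $16\kappa/\eta$ arcs enter $\{z^->\xi^-\}$ and at most $16\kappa/\eta$ arcs leave $\{z^+>\xi^+\}$. Put
$$W^-=\{z^->\xi^-\},\qquad W^+=\{z^+>\xi^+\}\setminus W^-,\qquad\widetilde W=W\setminus(W^-\cup W^+).$$
The partition $(W^-,\widetilde W,W^+)$ has at most $32\kappa/\eta$ backward arcs. Moreover $|U'\setminus\widetilde W|\le16|U'|/(\eta\Lambda)=|U'|/2$.

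Call $\mathrm{Solve}_{h-1}(G[\widetilde W],k')$ with $k'=34\kappa/\eta$. This is allowed because $k'\le m^{5\varepsilon-1}k\le k/\sqrt m$. If the call returns a solution, the trimming succeeds. Its triple consists of $H'$ with the backward arcs of $(W^-,\widetilde W,W^+)$ reversed, the convex set $\widetilde W$, and that solution. This orientation is at distance at most $m^4k+k'\le Pk$ from $H$.

Otherwise we update $z$, using a linear form $g$ defined as follows.

- If an inequality of (6) fails, $g$ is minus the sum of the linear terms that are currently positive on its left-hand side.
- If the call returns a set $U''$, then $g(z)=\sum_{v\in U''}(z^-_v+z^+_v)$.

The coefficient vector of $g$ has Euclidean norm at most $2N$. Put $\mu=\min\{\kappa,1/\Lambda\}$. Add $\mu/(4N^2)$ times this vector to $z$, truncate the coordinates to $[0,1]$, and repeat. Give up after more than $4N^3/\mu^2$ updates.

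*Why trimming succeeds.* Suppose that item 3 of Theorem 4.4 holds with a schedule $t$, and that all sets returned by recursive calls are obstructions. Let $z^*$ consist of the indicators of $\{t=-\infty\}$ and $\{t=+\infty\}$. We claim that at each update
$$g(z^*)-g(z)\ge\mu .$$

By Lemma 3.2(3), $z^*$ satisfies (6) with the right-hand sides halved. This proves the claim for the first kind of update. For the second kind, Lemma 3.2(5) shows that $t$ has cost at most $k'$ in $G[\widetilde W]$. Since $U''$ is an obstruction, $g(z^*)>\eta|U''|$. Since $U''\subseteq\widetilde W$, we have $g(z)\le\eta|U''|/2$. The claim follows from $\eta/2\ge1/\Lambda$.

Each update therefore decreases the squared Euclidean distance from $z$ to $z^*$ by at least $\mu^2/(4N^2)$. That squared distance is initially at most $N$. So the trimming succeeds before it gives up.

*Gluing.* Let $p_i$ and $k_i$ be the values of $p$ and $k'$ for the triple kept in round $i$. That round removes at least a fraction $p_i/2$ of $U$. Hence
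$$\sum_ip_i\le2(1+\ln N)\le4\log N ,$$
and there are at most $4m^4\log N$ successful rounds. Once $|U|<m^3$, add the reserved triples of its vertices, with $k_i=0$. The total number of triples is $M\le P$, and
$$\sum_ik_i\le\frac{34}{\eta}\,m^{4\varepsilon}k\cdot4\log N\le ak .$$

Round $i$ multiplies $\nu(V)$ by at most $1+m^{4\varepsilon}p_i$. Its final value is thus at most $N\exp(4m^{4\varepsilon}\log N)$. Consequently, a vertex lies in at most $1+\log N+6m^{4\varepsilon}\log N\le a$ of the sets $W_i$.

Apply Lemma 5.2 with $D=Pk$. Writing $Q=Q_{h-1}$ and using $P\ge16$, we get
$$\begin{aligned}
\alpha'&\le aQP+2P\le4aQP,\\
\beta'&\le aQP^3k+(QP+1)P^2k\le4aQP^3k,\\
\gamma'&\le aQP^5k+P^2k+32aQP^4k\le4aQP^5k .
\end{aligned}$$
This is the required solution.

*Time and probability.* Since $\kappa\ge1/(2m^3)$, each call makes polynomially many recursive calls. The depth is at most the constant $h_0$, so the total time is polynomial.

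Call a round *unlucky* if its set $U$ is not an obstruction for its level, but no run satisfies all three items of Theorem 4.4. Conditionally on the past, a round is unlucky with probability at most $e^{-N}$. There are polynomially many rounds in the whole recursion. For large $N$, none is unlucky with probability at least $1-2^{-N}$. In that event, induction on the level shows that every returned set is an obstruction. ∎

**Theorem 5.4.** *For every $\varepsilon>0$, there are a constant $C_\varepsilon$ and a randomized polynomial-time algorithm that, given a directed graph $H$ with at most $N$ vertices and arcs, returns an acyclic orientation $O$. With probability at least $1-2^{-N}$,*
$$\operatorname{dist}(H,O)\le C_\varepsilon\operatorname{opt}(H)^{1+\varepsilon}(\log N)^{C_\varepsilon}.$$

*Proof.* We may assume $\varepsilon\le1/10$. If $H$ is acyclic, return it. Otherwise $1\le\operatorname{opt}(H)\le N$, because a schedule of cost $0$ that misses no vertex is a topological order.

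For each integer $k\in[1,N]$, take an integer $m$ between $k^\varepsilon(c\log N)^{4/\varepsilon}$ and twice that number. Let $h$ be the least integer with $2k<m^{h/2}$. Then $h\le h_0$ and $m^h\le4k^2m$. Run $\mathrm{Solve}_h(H,k)$. Return the nearest acyclic orientation found, or an arbitrary one if none is found.

For $k=\operatorname{opt}(H)$ there is no obstruction. With probability at least $1-2^{-N}$, that run returns an orientation at distance at most
$$(4a)^hP^5k\le4^{h_0}(4k^2m)^{6\varepsilon}m^{25}k=O\big(k^{1+38\varepsilon}(\log N)^{104/\varepsilon}\big).$$
Replacing $\varepsilon$ by $\varepsilon/38$ proves the theorem. ∎

## 6 Zero forcing sets and strong controllability

We now return to patterns, of dimension $n\ge2$.

**Theorem 6.1.** *For every $\varepsilon>0$, there are a constant $C_\varepsilon$ and a randomized polynomial-time algorithm that, given an $n\times n$ pattern $\mathbf A$, always returns a zero forcing set $S$. With probability at least $1-2^{-n-1}$,*
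$$|S|\le C_\varepsilon\,Z(\mathbf A)^{1+\varepsilon}(\log n)^{C_\varepsilon}.$$

*Proof.* Apply Theorem 5.4 to the directed graph of Theorem 2.2, with $2n^2\le N=O(n^2)$, and convert the orientation into a zero forcing set. ∎

Since $Z(\mathbf A)\le n$, applying the theorem with $\varepsilon/2$ gives the following.

**Corollary 6.2.** *For every fixed $\varepsilon>0$, a minimum zero forcing set of a graph on $n$ vertices can be approximated within $O(n^\varepsilon)$ in randomized polynomial time. The graph may be simple or allow loops, and may be directed or undirected.*

For controllability, we use the extension to general patterns of Theorem 5.5 of [24]. Let $\bar{\mathbf A}$ agree with $\mathbf A$ off the diagonal. Put $\bar{\mathbf A}_{ii}=\star$ if $\mathbf A_{ii}=0$, and $\bar{\mathbf A}_{ii}=\,?$ otherwise.

**Theorem 6.3** ([16, Theorem 12]). *The pair $(\mathbf A,\mathbf B)$ is strongly controllable if and only if the empty set is a zero forcing set of both $[\mathbf A\ \mathbf B]$ and $[\bar{\mathbf A}\ \mathbf B]$.*

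Let $k(\mathbf A)$ be the least number of columns of any pattern $\mathbf B$ for which $(\mathbf A,\mathbf B)$ is strongly controllable. It is at most the minimum size of an input set giving strong controllability.

**Theorem 6.4.** *For every $\varepsilon>0$, there are a constant $C_\varepsilon$ and a randomized polynomial-time algorithm that, given an $n\times n$ pattern $\mathbf A$, always returns an input set $S$ such that $(\mathbf A,\mathbf B(S))$ is strongly controllable. With probability at least $1-2^{-n}$,*
$$|S|\le C_\varepsilon\,k(\mathbf A)^{1+\varepsilon}(\log n)^{C_\varepsilon}.$$
*In particular, for every fixed $\varepsilon>0$, a minimum-size input set can be approximated within $O(n^\varepsilon)$ in randomized polynomial time.*

*Proof.* Apply Theorem 6.1 to $\mathbf A$ and to $\bar{\mathbf A}$, and let $S$ be the union of the two sets. The columns of $\mathbf B(S)$ force the rows of $S$, which is a zero forcing set of both patterns. Theorem 6.3 gives strong controllability.

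Let $\mathbf B$ attain $k(\mathbf A)$. In a forcing process for $[\mathbf A\ \mathbf B]$, each column of $\mathbf B$ forces at most one row. The rows forced in this way form a zero forcing set of $\mathbf A$. Hence $Z(\mathbf A)\le k(\mathbf A)$, and likewise $Z(\bar{\mathbf A})\le k(\mathbf A)$. The size bound follows. ∎

## 7 Related results

The closest earlier result is that of Cameron, Janssen, Mathew and Zhang [10]. Given a simple undirected graph and a path decomposition of width $w$, their deterministic algorithm finds a zero forcing set of size at most $(w+1)Z$. The pathwidth is at most $Z$ [7] and can be approximated within a polylogarithmic factor [14]. This yields a set of size $Z^2\operatorname{polylog}n$, hence a ratio of $\sqrt n\operatorname{polylog}n$.

Theorem 6.1 replaces the exponent $2$ by $1+\varepsilon$, at the price of randomization and a far larger running time. It also applies to directed graphs and to graphs allowing loops. There, a small zero forcing number does not imply a small pathwidth: a full triangular pattern with stars on its diagonal has $Z=0$.

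For strong controllability of general directed networks, input selection algorithms were proposed in [12, 26], to our knowledge without a comparable polynomial-time guarantee. Exact parameterized algorithms for undirected graphs are given in [23]. By the identity between $n-Z$ and the triangle number recalled in [24], Theorem 6.1 also approximates the smallest border of a bordered triangular form of a square zero-nonzero pattern. That problem is known as tearing and is treated by exact methods in [5].

Several ingredients of our proof come from elsewhere.

- The distance to acyclic orientations and path reversals appear in the Riemann–Roch theory of graphs [4, 6].
- The alternative between a flow and a metric in Lemma 4.3 follows Leighton and Rao [17] and the method of spreading metrics [13].
- Guessing the labels of a small sample is the method of Arora, Karger and Karpinski [3].
- Case 3 of Lemma 4.3 combines the random partition of Calinescu, Karloff and Rabani [9] with the choice between in-balls and out-balls used in [8].
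- The objective of Lemma 4.1 is standard in image segmentation [15].
- The trimming procedure is a round-or-cut argument [11], implemented with the relaxation method [19]. The weights $\nu$ are the usual multiplicative weights.

The parts specific to the present problem are the control of unknown lanes in Lemmas 4.1 and 4.3, the gluing of Lemma 5.2, and the recursion built on them.

## 8 Conclusion

We have used the correspondence between forces and matchings to express zero forcing as a problem about reversing paths. For every fixed $\varepsilon>0$, this gives a randomized polynomial-time $O(n^\varepsilon)$-approximation of a minimum zero forcing set and of a minimum-size input set for strong controllability, on arbitrary networks. Consequently, neither problem is NP-hard to approximate within any fixed positive power of $n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The algorithm is of theoretical interest only, since the exponent of its running time grows very quickly as $\varepsilon$ decreases. It also relies on the pattern being square and on all vertices being selectable at unit cost. We leave the following problems open.

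- Is a polylogarithmic ratio achievable in polynomial time? For a pattern with stars on the diagonal and only zeros and question marks elsewhere, the zero forcing sets are the directed feedback vertex sets. By the recent preprint [21], every constant ratio is therefore NP-hard for general patterns.
- Can the algorithm be derandomized, or made to run in time $f(\varepsilon)\,n^{O(1)}$?
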